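\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\begin{document}
\title{Limits of the $\xi$-H\"older Divergence: Sharp Convexity Conditions and Rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limits of the $\xi$-H\"older Divergence}
\institute{}
\maketitle

\begin{abstract}
We study how far Kobayashi's $\xi$-H\"older divergence on $\mathbb{R}^d$, with power $\gamma>0$ and generating functions $\eta$ and $\xi$, can be extended.
First, for every admissible $\eta$, we determine exactly the exponents $\zeta\geq0$ for which convexity of $\xi(e^s)^\zeta$ is sufficient for strict properness, and those for which it is necessary.
The case $\zeta=0$ is log-convexity, which was stated to be necessary and sufficient.
We show that it is necessary precisely when $\liminf_{z\to1}(\eta(z)+z^{1+\gamma})/(z-1)^2=0$, and we construct strictly proper scores that are not equivalent to any member of the original family.
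Next, we prove that even the enlarged family meets the smooth norm-based Bregman divergences only in a known two-parameter family and an exponential family.
Finally, we treat all strictly proper composite scoring rules with real-valued integrands, assuming no regularity, invariance, or H\"older structure.
Either the integrands are density powers, up to lower-order terms, or the rule follows the ordering of a separable Bregman score on the interior of its diagonal range.
\end{abstract}

\section{Introduction}
The density power divergence (DPD) \cite{BHHJ} and the $\gamma$-divergence \cite{FE,JHHB} are standard tools of robust estimation.
Their scores depend on the data distribution $g$ and the model $f$ only through $\int gf^\gamma$ and $\int f^{1+\gamma}$, so they can be estimated from a sample without smoothing.

Three families extend them by a free function.
The H\"older divergence \cite{KF} arises from affine invariance.
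The functional density power divergence (FDPD) applies one function to each integral in the DPD.
Ray et al.\ \cite{Ray} characterized the valid functions by a convexity condition, which Roy et al.\ \cite{Roy} carried over to generalized alpha-beta divergences.
The norm-based Bregman density power divergence (NB-DPD) \cite{NB} leads to M-estimators.
The pairwise intersections of these families are the Bregman--H\"older divergence (BHD) \cite{KF}, the bridge density power divergence (BDPD) \cite{NB,KMB}, and the JHHB family \cite{JHHB,K}.

Kobayashi \cite{K} united the H\"older divergence and the FDPD in the $\xi$-H\"older divergence, which has two generating functions, $\eta$ and $\xi$.
Theorem 4 of \cite{K} derives its form from smoothness and a structural assumption on a composite scoring rule.
Theorem 5 of \cite{K} states that this form is strictly proper if and only if $\log\xi(e^s)$ is strictly increasing and convex.
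Taken together, these statements suggest that the construction cannot be enlarged.

In this study, we locate its actual limits in three directions.
First, we find the sharp convexity conditions on $\xi$ for each $\eta$, with no regularity assumption on $\eta$ (Theorem \ref{thm:sharp}).
They show exactly for which $\eta$ Theorem 5 of \cite{K} holds.
Among the JHHB and BHD generators, it holds only for that of the $\gamma$-divergence.
Second, we show that a smooth score determines $\xi$ up to a power and a factor, unless $\eta$ is locally a JHHB generator (Theorem \ref{thm:rigid}).
Hence the weaker conditions yield new scores, and not only new formulas for old ones.
The enlarged family still contains only a small part of the smooth NB-DPD, which we identify (Theorem \ref{thm:bregman}).
Third, we remove both the smoothness and the structural assumption from Theorem 4 of \cite{K}.
The only alternative to density powers is then a rule that follows a separable Bregman score inside its diagonal range (Theorem \ref{thm:dichotomy}).
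Longer proofs are deferred to the appendix.

\section{Notation and definitions}
Let $\mathbb{R}_+=[0,\infty)$, and let $\langle f\rangle$ be the Lebesgue integral of $f$ over $\mathbb{R}^d$.
Functions that agree almost everywhere are identified.
We fix $\gamma>0$ and put $p=1+\gamma$.
The set $\mathcal{F}_\gamma$ consists of the nonzero measurable $f\geq0$ with $\langle f^p\rangle<\infty$, and $\mathcal{P}_\gamma$ consists of the probability densities in $\mathcal{F}_\gamma$.
For $g,f\in\mathcal{F}_\gamma$, we write
\begin{align*}
x=\langle gf^\gamma\rangle,\qquad y=\langle f^p\rangle,\qquad w=\langle g^p\rangle.
\end{align*}
H\"older's inequality states that $w\geq x^p/y^\gamma$, with equality exactly when $g$ is a multiple of $f$.

\begin{definition}[Composite scoring rule \cite{KF,K}]
A composite scoring rule has the form $S(g,f)=T(\langle gU(f)\rangle,\langle V(f)\rangle)$, where $U,V:\mathbb{R}_+\to\mathbb{R}$ and $T:\mathbb{R}^2\to\mathbb{R}$.
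We call it a power score if $S(g,f)=T(x,y)$.
A power score is strictly proper if the divergence $S(g,f)-S(g,g)$ is nonnegative for $g,f\in\mathcal{F}_\gamma$ and positive for distinct $g,f\in\mathcal{P}_\gamma$.
Two scores are equivalent if one is a strictly increasing function of the other.
\end{definition}

\section{Related divergences}
\subsection{$\xi$-H\"older divergence}
A \emph{generator} is any function $\eta:\mathbb{R}_+\to\mathbb{R}$ with $\eta(1)=-1$ and $\eta(z)\geq-z^p$ for all $z$.
Let $\Xi$ be the set of continuous, strictly increasing functions $\xi:\mathbb{R}_+\to\mathbb{R}_+$.

\begin{definition}[$\xi$-H\"older score \cite{K}]
For a generator $\eta$ and $\xi\in\Xi$, put
\begin{align*}
S_{\eta,\xi}(g,f)=\eta\left(\frac{\xi(x)}{\xi(y)}\right)\xi(y).
\end{align*}
We write $\Xi(\eta)$ for the set of $\xi\in\Xi$ such that $S_{\eta,\xi}$ is strictly proper.
\end{definition}
Unlike \cite{K}, we have not included convexity in the definition.
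Instead, we use the classes
\begin{align*}
\mathcal{C}_0&=\{\xi\in\Xi\mid s\mapsto\log\xi(e^s)\text{ is convex on }\mathbb{R}\},\\
\mathcal{C}_\zeta&=\{\xi\in\Xi\mid s\mapsto\xi(e^s)^\zeta\text{ is convex on }\mathbb{R}\},\quad(\zeta>0),
\end{align*}
which increase with $\zeta$.
The family in \cite{K} is obtained from $\xi\in\mathcal{C}_0$, and the H\"older score from $\xi(z)=z$.
The generator $-z^p$ gives the pseudo-spherical (PS) form of the $\gamma$-divergence.
The JHHB generators \cite[Theorem 2]{K} are $\eta^{\mathrm{J}}_0(z)=-z^p$ and
\begin{align*}
\eta^{\mathrm{J}}_\zeta(z)=-|pz^\zeta-\gamma|^{1/\zeta}\,\mathrm{sign}(pz^\zeta-\gamma),\quad(\zeta>0),
\end{align*}
and the BHD generators \cite{KF} are
\begin{align*}
\eta^{\mathrm{B}}_\kappa(z)=-|\kappa z-\kappa+1|^{p/\kappa}\,\mathrm{sign}(\kappa z-\kappa+1),\quad(\kappa\geq1).
\end{align*}
The DPD corresponds to $\eta^{\mathrm{J}}_1(z)=\eta^{\mathrm{B}}_p(z)=\gamma-pz$.

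\subsection{FDPD and NB-DPD}
The score of the FDPD is $\gamma\varphi(y)-p\varphi(x)$.
It defines a divergence if and only if $\varphi(e^s)$ is strictly increasing and convex \cite{Ray}.
For example, $\varphi(z)=\log(1+z)$ gives a BDPD.

The NB-DPD \cite{NB} is the Bregman divergence with potential $\Phi(\langle f^p\rangle)$, where $z\mapsto\Phi(z^p)$ is strictly increasing and convex.
Its score
\begin{align}
S_\Phi(g,f)=-\Phi(y)-p\Phi'(y)(x-y) \label{eq:NB}
\end{align}
is strictly proper.
The DPD and the PS score correspond to $\Phi(y)=y$ and $\Phi(y)=y^{1/p}$, respectively.

\section{Sharp convexity conditions}
We measure a generator against the JHHB family.
Put
\begin{align*}
m_0(z)=z^p,\qquad m_\zeta(z)=\max\{pz^\zeta-\gamma,0\}^{1/\zeta},\quad(\zeta>0),
\end{align*}
so that $-m_\zeta=\min\{\eta^{\mathrm{J}}_\zeta,0\}$.
When $m_\zeta(z)>0$, the number $z$ is the power mean of order $\zeta$ of $m_\zeta(z)$ and $1$, with weights $1/p$ and $\gamma/p$.
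By the power mean inequality, $m_\zeta(z)$ is therefore nonincreasing in $\zeta$.
Moreover,
\begin{align}
m_\zeta(z)=z^p-\tfrac12\zeta p\gamma(z-1)^2+O(|z-1|^3),\quad(z\to1). \label{eq:taylor}
\end{align}

\begin{definition}[Exponents of a generator]
For a generator $\eta$, define
\begin{align*}
\zeta_-(\eta)&=\sup\{\zeta\geq0\mid \eta(z)\geq-m_\zeta(z)\text{ for all }z\geq0\},\\
\zeta_+(\eta)&=\liminf_{z\to1}\frac{2(\eta(z)+z^p)}{p\gamma(z-1)^2}.
\end{align*}
\end{definition}
By \eqref{eq:taylor}, we have $0\leq\zeta_-(\eta)\leq\zeta_+(\eta)\leq\infty$.
The global exponent $\zeta_-$ governs sufficiency, and the local exponent $\zeta_+$ governs necessity.

\begin{theorem}\label{thm:sharp}
Let $\eta$ be any generator, and let $0\leq\zeta<\infty$.
\begin{enumerate}
\item[(a)] $\mathcal{C}_\zeta\subseteq\Xi(\eta)$ if and only if $\zeta\leq\zeta_-(\eta)$.
\item[(b)] $\Xi(\eta)\subseteq\mathcal{C}_\zeta$ if and only if $\zeta\geq\zeta_+(\eta)$.
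\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:five}
We have $\Xi(\eta)=\mathcal{C}_\zeta$ if and only if $\zeta_-(\eta)=\zeta_+(\eta)=\zeta$.
In particular, convexity of $\log\xi(e^s)$ characterizes strict properness if and only if $\zeta_+(\eta)=0$.
For $\eta$ twice differentiable at $1$, this means that $\eta''(1)=-\gamma(1+\gamma)$.
\end{corollary}
\begin{proof}
The first two claims follow from Theorem \ref{thm:sharp} and $0\leq\zeta_-\leq\zeta_+$.
The function $\eta(z)+z^p$ attains its minimum $0$ at $z=1$.
Hence $\zeta_+(\eta)=1+\eta''(1)/(p\gamma)$ whenever $\eta''(1)$ exists.
\qed
\end{proof}

\begin{example}\label{ex:generators}
Both exponents of $\eta^{\mathrm{J}}_\zeta$ equal $\zeta$, so $\Xi(\eta^{\mathrm{J}}_\zeta)=\mathcal{C}_\zeta$.
This special case is the theorem of Ray et al.\ \cite{Ray} for $\varphi=\xi^\zeta$, or for $\varphi=\log\xi$ when $\zeta=0$.

For the BHD, $\zeta_+(\eta^{\mathrm{B}}_\kappa)=(\kappa-1)/\gamma$.
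If $\kappa\geq p$, Bernoulli's inequality gives $\zeta_-(\eta^{\mathrm{B}}_\kappa)\geq1$.
If $1<\kappa<p$, then $\zeta_-(\eta^{\mathrm{B}}_\kappa)=0$, because $-\eta^{\mathrm{B}}_\kappa$ grows faster than linearly and $m_\zeta$ grows linearly for $\zeta>0$.
In the latter range, $\Xi(\eta^{\mathrm{B}}_\kappa)$ strictly contains $\mathcal{C}_0$ and equals none of the classes $\mathcal{C}_\zeta$.
\end{example}

\begin{remark}
For a fixed generator with $\zeta_+(\eta)>0$, the necessity part of \cite[Theorem 5]{K} is thus false.
Its proof requires the lower bound $-\xi(x)^p/\xi(y)^\gamma$ of the score to be proper, which does not follow from properness of the score.
The sufficiency part is unaffected, and necessity holds if properness is required for all generators simultaneously.
The equation $\eta''(1)=-\gamma(1+\gamma)$ also occurs in \cite{KF}, as the condition for the H\"older score to give redescending estimators.
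\end{remark}

\section{Rigidity and intersection with the NB-DPD}
Different pairs $(\eta,\xi)$ can give equivalent scores.
To decide which scores belong to the family, we recover $\xi$ from the score itself.

We call a strictly proper power score \emph{smooth} if $T$ is $C^\infty$ near the diagonal $\{(y,y)\mid y>0\}$ and $\frac{d}{dy}T(y,y)<0$ for all $y>0$.
Near the diagonal, the equation
\begin{align*}
T(M(x,y),M(x,y))=T(x,y)
\end{align*}
then defines a $C^\infty$ function $M$, which is unchanged under equivalence.

\begin{theorem}\label{thm:rigid}
Let $S$ be a smooth power score.
\begin{enumerate}
\item[(a)] There is a function $\varphi\in C^\infty(0,\infty)$ with $\varphi'>0$, unique up to increasing affine transformations, such that for each $y>0$,
\begin{align}
\varphi(M(x,y))=p\varphi(x)-\gamma\varphi(y)+O(|x-y|^3),\quad(x\to y). \label{eq:osc}
\end{align}
The function $\varphi(e^s)$ is convex.
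\item[(b)] Suppose that $S$ is equivalent to $S_{\eta,\xi}$ for a generator $\eta$ and $\xi\in\Xi$.
Then $\xi$ is $C^\infty$ with $\xi'>0$ on $(0,\infty)$, and $\zeta=\zeta_+(\eta)$ is finite.
One may take $\varphi=\xi^\zeta$ if $\zeta>0$, and $\varphi=\log\xi$ if $\zeta=0$.
\item[(c)] Suppose, in addition, that $\eta$ agrees with no JHHB generator on any neighborhood of $1$.
If $S$ is also equivalent to $S_{\tilde\eta,\tilde\xi}$, then $\tilde\xi=c\,\xi^a$ for some constants $a,c>0$.
\end{enumerate}
\end{theorem}
Part (c) adapts a classical principle: two independent continuous symmetries force a linear structure.
It appears in Cartan's work on three-webs \cite{Cartan} and in measurement theory \cite{LN}.
We give a direct proof.

\begin{corollary}\label{cor:new}
Let $\kappa>1+\gamma$, $\eta=\eta^{\mathrm{B}}_\kappa$, and $\xi(z)=\log(1+z)$.
Then $S_{\eta,\xi}$ is strictly proper, and it is not equivalent to $S_{\tilde\eta,\tilde\xi}$ for any generator $\tilde\eta$ and any $\tilde\xi\in\mathcal{C}_0$.
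\end{corollary}
\begin{proof}
We have $\xi\in\mathcal{C}_1$ and $\zeta_-(\eta)\geq1$, so the score is strictly proper by Theorem \ref{thm:sharp}.
It is also smooth.
If $-\eta=m_\zeta$ near $1$, analyticity would extend this equality to $[1,\infty)$.
This is impossible, because $m_\zeta(z)\geq z$ there, whereas $\eta(z)=o(z)$ as $z\to\infty$.
By Theorem \ref{thm:rigid}(c), every representation of the score satisfies $\log\tilde\xi(e^s)=a\log\log(1+e^s)+\log c$.
This function is strictly increasing and is $o(s)$ as $s\to\infty$, so it is not convex.
\qed
\end{proof}

\begin{remark}
Part (a) limits what any further smooth power score can achieve in estimation.
Contaminate a model density $f_{\theta_0}$ in proportion $\varepsilon$, and suppose that $x$ and $y$ are $C^2$ functions of $(\theta,\varepsilon)$.
Since $x=y$ at $(\theta_0,0)$, the criterion $-\varphi(M)$ and the FDPD score $\gamma\varphi(y)-p\varphi(x)$ have the same gradient and Hessian there.
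If the Hessian in $\theta$ is nonsingular, their local minimizers therefore have the same influence function.
By part (b), this function depends on $\eta$ only through the number $\zeta_+(\eta)$.
\end{remark}

The next theorem shows that dropping log-convexity does not bring the third family, the NB-DPD, within reach.

\begin{theorem}\label{thm:bregman}
Let $\Phi\in C^\infty(0,\infty)$ satisfy $\Phi'>0$, and let $z\mapsto\Phi(z^p)$ be convex.
The score \eqref{eq:NB} is equivalent to $S_{\eta,\xi}$ for some generator $\eta$ and some $\xi\in\Xi$ if and only if, up to an increasing affine transformation,
\begin{align*}
\Phi(y)=(\lambda+y)^{\kappa/p},\quad(\lambda\geq0,\ \kappa\geq1),\qquad\text{or}\qquad\Phi(y)=e^{cy},\quad(c>0).
\end{align*}
\end{theorem}
The first family was proposed in \cite{NB} as a combination of the BHD ($\lambda=0$) and the BDPD ($\kappa=1$).
After normalization, the second is its limit as $\lambda\to\infty$ with $\kappa=cp\lambda$.
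The mixtures $\Phi(y)=ty+(1-t)y^{1/p}$ with $0<t<1$, also proposed in \cite{NB}, belong to neither family: their derivative is unbounded at $0$ and has a positive finite limit at infinity.
Thus, even the sum of the DPD score and the PS score is not equivalent to any $\xi$-H\"older score.

\section{Composite scoring rules without the H\"older structure}
It remains to ask whether other integrands $U$ and $V$ leave room for free functions such as $\eta$ and $\xi$.
Density powers were derived in \cite{KF} from affine invariance, and in \cite{K} from a structural assumption that includes the identity
\begin{align}
u(\langle gU(g)\rangle)=v(\langle V(g)\rangle) \label{eq:structure}
\end{align}
for strictly increasing $u$ and $v$.
Both derivations assume that $U$, $V$, and $T$ are twice continuously differentiable.
Single-integral divergences were characterized in \cite{JB}.
We impose none of these restrictions.

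A density is \emph{simple} if it takes finitely many values.
We assume $V(0)=0$, as integrability requires, and put
\begin{align*}
A(g,f)=(\langle gU(f)\rangle,\langle V(f)\rangle),\qquad
\Delta=\mathrm{conv}\{(U(z),V(z)/z)\mid z>0\}.
\end{align*}
The set $\Delta$ is the \emph{diagonal range}: it consists of the points $A(g,g)$, where $g$ runs over the simple probability densities.

\begin{theorem}\label{thm:dichotomy}
Let $U,V:\mathbb{R}_+\to\mathbb{R}$ and $T:\mathbb{R}^2\to\mathbb{R}$ be arbitrary functions with $V(0)=0$.
Suppose that $T(A(g,f))>T(A(g,g))$ for all distinct simple probability densities $g$ and $f$.
Then there are constants $a,b\neq0$ and $c$, and a strictly convex function $J$ on $\mathbb{R}_+$ with a subgradient $J'$, such that
\begin{align}
aU(z)=J'(z),\qquad bV(z)+cz=zJ'(z)-J(z). \label{eq:savage}
\end{align}
Moreover, with $\ell(P)=bP_2-aP_1$ for $P=(P_1,P_2)$, one of the following holds.
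\begin{enumerate}
\item[(i)] The interior of $\Delta$ is empty.
For some $\gamma>0$ and constants $c_1,\dots,c_4$ with $c_1c_3\neq0$, we have $U(z)=c_1z^\gamma+c_2$ and $V(z)=c_3z^{1+\gamma}+c_4z$ for all $z>0$.
\item[(ii)] The interior $\Delta^\circ$ is nonempty, and $T(P)<T(Q)$ for all $P,Q\in\Delta^\circ$ with $\ell(P)<\ell(Q)$.
\end{enumerate}
\end{theorem}
For probability densities, $\ell(A(g,f))+c=\langle (f-g)J'(f)-J(f)\rangle$ is the separable Bregman score of $J$.
In case (ii), a continuous $T$ is therefore a strictly increasing function of this score on $\Delta^\circ$.
No such conclusion is possible outside $\Delta$, where $T$ can be raised arbitrarily without violating the hypothesis.
In case (i), if $U$ is continuous at $0$, the rule is a power score on probability densities.
The logarithmic score does not appear because $U(0)$ is finite.

Identity \eqref{eq:structure} prevents $\Delta$ from containing a horizontal segment, so it forces case (i).
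The power form in \cite[Theorem 4]{K} thus follows, up to the terms $c_2$ and $c_4z$, without differentiability.

\section{Conclusion and future directions}
We determined the sharp convexity exponents of the $\xi$-H\"older score for every generator, and obtained strictly proper scores outside the original family.
We also established two limits on this extension.
It contains only the power and exponential members of the smooth NB-DPD, and integrands other than density powers leave no freedom in ordering inside the diagonal range, apart from ties.
It would be useful to remove the smoothness assumption from Theorem \ref{thm:bregman}.
Another question is whether the scores in Corollary \ref{cor:new} improve on the FDPD under heavy contamination, which the influence function does not describe.

\appendix
\section{A criterion for strict properness}
The following lemma also shows that $\Xi(\eta)$ is unchanged if properness is required only for probability densities.

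\begin{lemma}\label{lem:criterion}
For a generator $\eta$ and $\xi\in\Xi$, the following are equivalent.
\begin{enumerate}
\item[(i)] $S_{\eta,\xi}$ is strictly proper.
\item[(ii)] $S_{\eta,\xi}(g,f)\geq S_{\eta,\xi}(g,g)$ for all $g,f\in\mathcal{P}_\gamma$.
\item[(iii)] For all $x,y>0$,
\begin{align}
-\eta\left(\frac{\xi(x)}{\xi(y)}\right)\xi(y)\leq\xi\left(\frac{x^p}{y^\gamma}\right). \label{eq:criterion}
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $S_{\eta,\xi}(g,g)=-\xi(w)$, and that (i) implies (ii).

Assume (iii).
Inequality \eqref{eq:criterion} also holds at $x=0$, where its left-hand side is at most $\xi(0)^p/\xi(y)^\gamma\leq\xi(0)$.
H\"older's inequality, its equality case, and the strict monotonicity of $\xi$ now give (i).

Assume (ii), and fix $x>0$ and $0<\varepsilon<y$.
On a set of measure $\delta$, let $f$ and $g$ equal the constants $a$ and $b$ determined by $a^p\delta=y-\varepsilon$ and $ba^\gamma\delta=x$.
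For small $\delta$, both masses $a\delta$ and $b\delta$ are less than $1$.
Spread the remaining masses of $f$ and $g$ uniformly over two further disjoint sets.
Choose the measures of these sets so that they contribute $\varepsilon$ to $\langle f^p\rangle$ and to $\langle g^p\rangle$, respectively.
The resulting densities have the prescribed $x$ and $y$, and $w=x^p/(y-\varepsilon)^\gamma+\varepsilon$.
Letting $\varepsilon\to0$ gives \eqref{eq:criterion}.
\qed
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}
\subsection{Part (a)}
We have $\log x=\frac1p\log(x^p/y^\gamma)+\frac\gamma p\log y$.
For $\xi\in\mathcal{C}_\zeta$ with $\zeta>0$, convexity gives $p\xi(x)^\zeta\leq\xi(x^p/y^\gamma)^\zeta+\gamma\xi(y)^\zeta$.
For $\zeta=0$, the same holds with $\log\xi$ in place of $\xi^\zeta$.
In both cases,
\begin{align}
m_\zeta\left(\frac{\xi(x)}{\xi(y)}\right)\xi(y)\leq\xi\left(\frac{x^p}{y^\gamma}\right),\quad(\xi\in\mathcal{C}_\zeta). \label{eq:jensen}
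\end{align}
If $\zeta\leq\zeta_-(\eta)$, then $-\eta\leq m_\zeta$.
For $\zeta=0$ this is part of the definition of a generator, and for $\zeta>0$ it follows from the monotonicity and continuity of $m_\zeta(z)$ in $\zeta$.
Thus \eqref{eq:jensen} implies \eqref{eq:criterion}, and $\mathcal{C}_\zeta\subseteq\Xi(\eta)$.

Conversely, suppose that $\mathcal{C}_\zeta\subseteq\Xi(\eta)$, where we may assume $\zeta>0$.
The function $\xi(t)=(\log(1+t))^{1/\zeta}$ belongs to $\mathcal{C}_\zeta$.
Fix $z>0$ and put $x=(1+y)^{z^\zeta}-1$, so that $\xi(x)/\xi(y)=z$.
By \eqref{eq:criterion},
\begin{align*}
-\eta(z)\leq\left(\frac{\log(1+x^p/y^\gamma)}{\log(1+y)}\right)^{1/\zeta}\longrightarrow m_\zeta(z),\quad(y\to\infty).
\end{align*}
Also $-\eta(0)\leq0=m_\zeta(0)$.
Hence $\zeta\leq\zeta_-(\eta)$.
\qed

\subsection{Part (b): necessity of convexity}
Let $\xi\in\Xi(\eta)$, and first let $\zeta>\zeta_+(\eta)$.
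By \eqref{eq:taylor}, there are $z_n\to1$ with $z_n\neq1$ and $-\eta(z_n)\geq m_\zeta(z_n)$.
Put $H(s)=\xi(e^s)^\zeta$.
Its inverse $\chi$ is continuous and strictly increasing on the open interval $I=H(\mathbb{R})\subseteq(0,\infty)$.

Fix $v\in I$, and put $v_n'=v/z_n^\zeta$ and $v_n''=pv-\gamma v_n'$.
These points converge to $v$, lie strictly on opposite sides of $v$, and belong to $I$ for large $n$.
For $x=e^{\chi(v)}$ and $y=e^{\chi(v_n')}$, we have $\xi(x)/\xi(y)=z_n$.
Therefore \eqref{eq:criterion} yields
\begin{align*}
H\bigl(p\chi(v)-\gamma\chi(v_n')\bigr)\geq m_\zeta(z_n)^\zeta v_n'=v_n''.
\end{align*}
Applying $\chi$, we obtain
\begin{align}
p\chi(v)\geq\gamma\chi(v_n')+\chi(v_n''),\qquad pv=\gamma v_n'+v_n''. \label{eq:local}
\end{align}

Suppose that $\chi$ is not concave.
After subtracting an affine function, it vanishes at the ends of some compact subinterval of $I$ and has a negative minimum inside.
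At the leftmost minimizer $v$, inequality \eqref{eq:local} fails for large $n$.
Hence $\chi$ is concave, $H$ is convex, and $\xi\in\mathcal{C}_\zeta$.

Finally, let $\zeta$ decrease to $\zeta_+(\eta)$ in the convex functions $(\xi(e^s)^\zeta-1)/\zeta$.
Their pointwise limit is convex.
This proves the claim for $\zeta=\zeta_+(\eta)$, including the case $\zeta_+(\eta)=0$.
\qed

\subsection{Part (b): sharpness}
Let $\zeta<\zeta'<\zeta_+(\eta)$.
We construct $\xi\in\Xi(\eta)\setminus\mathcal{C}_\zeta$.
By \eqref{eq:taylor}, there is $\delta>0$ such that
\begin{align}
-\eta(z)\leq m_{\zeta'}(z),\quad(|\log z|\leq\delta). \label{eq:near}
\end{align}
Choose $L$ with $(1+9\zeta)/4<L<(1+9\zeta')/4$.
For $0<\varepsilon<1$, define
\begin{align*}
\psi_0(s)&=s+\log(1+e^s),\qquad \rho(s)=\frac L6\max\{1-s^2,0\}^3,\\
\psi(s)&=\psi_0(s)+\varepsilon^2\rho(s/\varepsilon).
\end{align*}
Here $1<\psi_0'<2$, $\psi_0''>0$, $\psi_0'(0)=3/2$, and $\psi_0''(0)=1/4$.
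The function $\rho\geq0$ is $C^2$, with $\rho'(0)=0$ and $\rho''\geq\rho''(0)=-L$.
Consequently, for all small $\varepsilon$,
\begin{align*}
\tfrac12<\psi'<3,\qquad \psi''+\zeta'(\psi')^2>0\ \text{ on }\mathbb{R},\qquad \psi''(0)+\zeta\psi'(0)^2<0.
\end{align*}
Thus $\xi(z)=\exp\psi(\log z)$, with $\xi(0)=0$, belongs to $\mathcal{C}_{\zeta'}\setminus\mathcal{C}_\zeta$.

We verify \eqref{eq:criterion} for $x=e^s$ and $y=e^{s-t}$.
Put $z=\xi(x)/\xi(y)$.
If $|\log z|\leq\delta$, it follows from \eqref{eq:near} and from \eqref{eq:jensen} with exponent $\zeta'$.
Otherwise, $|t|>\delta/3$.
Because $-\eta(z)\leq z^p$, it suffices to prove $p\psi(s)\leq\gamma\psi(s-t)+\psi(s+\gamma t)$.
Since $\rho\geq0$, this follows from
\begin{align}
\Gamma(s,t):=\gamma\psi_0(s-t)+\psi_0(s+\gamma t)-p\psi_0(s)\geq p\varepsilon^2\rho(s/\varepsilon). \label{eq:gap}
\end{align}
The function $\Gamma$ is strictly convex in $t$, with minimum $0$ at $t=0$.
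This proves \eqref{eq:gap} for $|s|\geq\varepsilon$.
For $|s|<\varepsilon$ and $|t|>\delta/3$, it gives
\begin{align*}
\Gamma(s,t)\geq\min_{|r|\leq1}\min\{\Gamma(r,\delta/3),\Gamma(r,-\delta/3)\}>0.
\end{align*}
The last bound does not depend on $\varepsilon$, so it exceeds $p\varepsilon^2L/6$ for small $\varepsilon$.
Hence \eqref{eq:gap} holds, and $\xi\in\Xi(\eta)$ by Lemma \ref{lem:criterion}.
\qed

\section{Proof of Theorem \ref{thm:rigid}}
\subsection{Part (a)}
Properness for $g=(x/y)f$ gives $M(x,y)\leq x^p/y^\gamma$, with equality at $x=y$.
On the diagonal, it follows that
\begin{align}
M_x=p,\qquad M_y=-\gamma,\qquad M_{xx}\leq p\gamma/y. \label{eq:jet}
\end{align}
For any smooth $\varphi$, the functions $\varphi(M(x,y))$ and $p\varphi(x)-\gamma\varphi(y)$ therefore have the same value and the same derivative in $x$ at $x=y$.
Their second derivatives in $x$ agree there if and only if
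\begin{align}
p\gamma\varphi''(y)=-M_{xx}(y,y)\varphi'(y). \label{eq:ode}
\end{align}
This linear equation has a solution with $\varphi'>0$ on $(0,\infty)$.
On any interval, every solution is an affine function of this one.
By \eqref{eq:jet}, $y\varphi''+\varphi'\geq0$, so $\varphi(e^s)$ is convex.
\qed

\subsection{Part (b)}
Equivalence implies that, near the diagonal,
\begin{align}
\xi(M(x,y))=-\eta\left(\frac{\xi(x)}{\xi(y)}\right)\xi(y). \label{eq:rep}
\end{align}
For real $r$, define $\sigma_r(t)=\xi^{-1}(e^r\xi(t))$ on the open interval of those $t>0$ for which $e^r\xi(t)\in\xi((0,\infty))$.
By \eqref{eq:rep}, the map $\sigma=\sigma_r$ satisfies
\begin{align}
\sigma(M(x,y))=M(\sigma(x),\sigma(y)) \label{eq:sym}
\end{align}
near $(y_0,y_0)$, for each $y_0$ in its domain.

We first show that $\sigma$ is smooth.
By \eqref{eq:jet}, the equation $M(x,y)=t$ has a smooth solution $x=X(t,y)$ near $(y_0,y_0)$, with $X_y\neq0$.
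Hence $X(y_0,y)$ covers an interval as $y$ varies near $y_0$.
A monotone function is differentiable almost everywhere, so we can choose $y$ such that $\sigma$ is differentiable at $X(y_0,y)$.
The identity $\sigma(t)=M(\sigma(X(t,y)),\sigma(y))$ then shows that $\sigma$ is differentiable at $y_0$.
Thus $\sigma$ is differentiable everywhere.
Differentiating \eqref{eq:sym} in $y$ gives, for $t$ near $y_0$,
\begin{align*}
\sigma'(t)=\sigma'(y_0)\frac{M_y(\sigma(X(t,y_0)),\sigma(y_0))}{M_y(X(t,y_0),y_0)}.
\end{align*}
By induction, $\sigma$ is $C^\infty$.

By \eqref{eq:sym}, the function $\varphi\circ\sigma_r$ satisfies \eqref{eq:osc}, and hence \eqref{eq:ode}, on its domain.
Therefore $\varphi\circ\sigma_r=a(r)\varphi+b(r)$ with $a(r)>0$.
For $G=\varphi\circ(\log\xi)^{-1}$, this reads
\begin{align}
G(v+r)=a(r)G(v)+b(r) \label{eq:G}
\end{align}
whenever $v$ and $v+r$ lie in the domain of $G$.
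Evaluating at two values of $v$ shows that $a$ and $b$ are continuous near $0$.
For $v$ in a compact interval and small $\varepsilon>0$, we obtain
\begin{align*}
\int_v^{v+\varepsilon}G(t)\,dt=G(v)\int_0^\varepsilon a(r)\,dr+\int_0^\varepsilon b(r)\,dr.
\end{align*}
By induction, $G$ is $C^\infty$.
From \eqref{eq:G}, $G'(v+r)=a(r)G'(v)$.
Hence $G'>0$ everywhere, and $G''/G'$ is a constant $\zeta$.

It follows that $\log\xi=G^{-1}\circ\varphi$ is smooth with positive derivative.
Moreover, $\varphi$ is an increasing affine function of $\xi^\zeta/\zeta$, or of $\log\xi$ if $\zeta=0$.
The strictly increasing convex function $\varphi(e^s)$ is unbounded above, which excludes $\zeta<0$.
Finally, \eqref{eq:osc} and \eqref{eq:rep} give $-\eta(z)=m_\zeta(z)+O(|z-1|^3)$.
By \eqref{eq:taylor}, $\zeta=\zeta_+(\eta)$.
\qed

\subsection{Part (c)}
Put $\alpha=\xi/\xi'>0$.
Differentiating \eqref{eq:sym} in $r$ at $r=0$ gives
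\begin{align}
\alpha(x)M_x+\alpha(y)M_y=\alpha(M). \label{eq:field}
\end{align}
Since $G''=\zeta G'$, we have $\alpha\varphi'=G'(\log\xi)=\zeta\varphi+k$ for a constant $k$.
Use the coordinates $s=\varphi(x)$ and $t=\varphi(y)$, and put $R(s,t)=\varphi(M)-ps+\gamma t$.
Then \eqref{eq:field} becomes
\begin{align*}
\zeta(sR_s+tR_t-R)+k(R_s+R_t)=0.
\end{align*}
With the same $\varphi$, the second representation gives this equation for a pair $(\tilde\zeta,\tilde k)$.

If the two pairs were linearly independent, both brackets would vanish, so that $R=(s-t)R_s$.
For fixed $t$, the ratio $R/(s-t)$ would then be constant on each side of $s=t$, close to that point.
By \eqref{eq:osc}, both constants would be zero.
Then \eqref{eq:rep} would give $\eta=-m_\zeta$ near $1$, contrary to the assumption.
The pairs are therefore proportional, and so are the positive functions $\xi'/\xi$ and $\tilde\xi'/\tilde\xi$.
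Integration gives $\tilde\xi=c\,\xi^a$.
\qed

\section{Proof of Theorem \ref{thm:bregman}}
For $\Phi(y)=(\lambda+y)^{\kappa/p}$, put $z=(\lambda+x)/(\lambda+y)$.
Then $S_\Phi=-(\lambda+y)^{\kappa/p}(\kappa z-\kappa+1)$.
The increasing map $t\mapsto|t|^{p/\kappa}\mathrm{sign}(t)$ turns this into $S_{\eta,\xi}$ with $\eta=\eta^{\mathrm{B}}_\kappa$ and $\xi(t)=\lambda+t$.
For $\Phi(y)=e^{cy}$, we have $S_\Phi=S_{\eta,\xi}$ with $\xi(t)=e^{ct}$, $\eta(z)=-1-p\log z$ for $z>0$, and $\eta(0)=0$.
This $\eta$ is a generator because $1+\log z^p\leq z^p$.

Conversely, suppose that $S_\Phi$ is equivalent to $S_{\eta,\xi}$.
The score $S_\Phi$ is smooth, so \eqref{eq:field} holds with a smooth $\alpha>0$; its derivation uses only Theorem \ref{thm:rigid}(b).
Put $n=\Phi''/\Phi'$ and $B=\Phi(M)=\Phi(y)+p\Phi'(y)(x-y)$.
Then
\begin{align*}
B_x=p\Phi'(y),\qquad B_y=-\gamma\Phi'(y)+p\Phi''(y)(x-y).
\end{align*}
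Define the smooth function $\beta$ by $\beta\circ\Phi=\alpha\Phi'$.
Multiplying \eqref{eq:field} by $\Phi'(M)$ gives $\beta(B)=\alpha(x)B_x+\alpha(y)B_y$.
Differentiating twice in $x$, we obtain
\begin{align}
p\Phi'(y)\beta''(B)=\alpha''(x) \label{eq:two}
\end{align}
near the diagonal.
Since $\beta'\circ\Phi=\alpha'+\alpha n$, setting $x=y$ yields
\begin{align}
\gamma\alpha''+p(\alpha n)'=0. \label{eq:diag}
\end{align}

The operator $B_x\partial_y-B_y\partial_x$ annihilates every smooth function of $B$.
Applying it to \eqref{eq:two} gives $p\Phi''(y)\alpha''(x)=-B_y\alpha'''(x)$, that is,
\begin{align*}
p\,n(y)\left[\alpha''(x)+(x-y)\alpha'''(x)\right]=\gamma\alpha'''(x).
\end{align*}
We evaluate this identity and its derivative in $y$ at $y=x$, and find
\begin{align}
\gamma\alpha'''=pn\alpha'',\qquad n'\alpha''=n\alpha'''. \label{eq:three}
\end{align}
The first equation is linear in $\alpha''$, so $\alpha''$ vanishes either everywhere or nowhere.

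If $\alpha''\equiv0$, then $\alpha$ is affine and positive on $(0,\infty)$, and $\alpha n$ is constant by \eqref{eq:diag}.
If $\alpha''$ never vanishes, \eqref{eq:three} gives $\gamma n'=pn^2$.
The solutions on $(0,\infty)$ are $n\equiv0$ and $n(y)=-\gamma/(p(\lambda+y))$ with $\lambda\geq0$.
In all cases, there is a constant $c$ such that
\begin{align*}
n(y)=\frac{c}{\lambda+y}\quad\text{with }\lambda\geq0,\qquad\text{or}\qquad n(y)=c.
\end{align*}

Convexity of $\Phi(z^p)$ is equivalent to $yn(y)\geq-\gamma/p$ for all $y>0$.
In the first case, letting $y\to\infty$ gives $\kappa:=p(1+c)\geq1$, and integration gives $\Phi(y)=(\lambda+y)^{\kappa/p}$ up to an increasing affine transformation.
In the second case, $c\geq0$.
We obtain $e^{cy}$ if $c>0$, and the first family with $\kappa=p$ if $c=0$.
\qed

\section{Proof of Theorem \ref{thm:dichotomy}}
All densities in this section are simple probability densities.
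Two pairs $(g_0,f_0)$ and $(g_1,f_1)$ can be \emph{joined} with weights $1-\varepsilon$ and $\varepsilon$, where $0<\varepsilon<1$.
To do so, multiply the measures of their joint level sets, other than the level $(0,0)$, by these weights, and place the resulting sets disjointly in $\mathbb{R}^d$.
The new pair $(g,f)$ consists of densities, and $A(g,f)$ and $A(g,g)$ are the corresponding convex combinations.
If $g_1\neq f_1$, then $g\neq f$.

\subsection{The convex function $J$}
By joining, the set $D=\{A(g,f)-A(g,g)\mid g\neq f\}$ is convex.
By the hypothesis, $0\notin D$.
Separation within the linear span of $D$ gives a linear functional $\ell(P)=bP_2-aP_1$ that is nonnegative on $D$ and not identically zero there.
Put
\begin{align*}
k(s,t)=b(V(t)-V(s))-as(U(t)-U(s)),\quad(s,t\geq0).
\end{align*}
Then $\langle k(g,f)\rangle=\ell(A(g,f)-A(g,g))\geq0$.

Let $s>t$ and $s'<t'$.
Let $(g,f)$ take the values $(s,t)$ and $(s',t')$ on two sets whose measures are proportional to $1/(s-t)$ and $1/(t'-s')$.
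The masses of $g$ and $f$ are equal and positive, so a common scaling of the two measures makes both functions densities.
It follows that
\begin{align*}
\frac{k(s,t)}{s-t}\geq\frac{k(s',t')}{s'-t'}.
\end{align*}
Hence there is a constant $c$ with $k(s,t)\geq c(s-t)$ for all $s,t\geq0$.

As in Savage's representation \cite{Savage}, define $J(s)=asU(s)-bV(s)-cs$.
Then $J(0)=0$ and
\begin{align}
J(s)-J(t)-aU(t)(s-t)=k(s,t)-c(s-t)\geq0. \label{eq:sub}
\end{align}
Thus $J$ is convex and has the subgradient $J'=aU$ at every point of $\mathbb{R}_+$, and \eqref{eq:savage} holds.
In particular, $J$ is continuous, and $J(s)/s\geq aU(0)$ is bounded below.

If $a=0$, then $J\equiv0$, and \eqref{eq:sub} shows that $\ell$ vanishes on $D$.
Hence $a\neq0$.
Next, $U$ is injective on $(0,\infty)$.
Indeed, if $U(s)=U(t)$ for distinct $s,t>0$, exchanging the values $s$ and $t$ between two sets of measure $1/(s+t)$ would give $0\in D$.
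Therefore $J$ is strictly convex, and $\ell>0$ on $D$ by \eqref{eq:sub}.

Finally, $zJ'(z)-J(z)$ is not a constant multiple of $z$.
Otherwise, $J'$ would be continuous on $(0,\infty)$, and integration would give $J(z)/z=C\log z+C'$.
Such a function cannot be both strictly increasing and bounded below.
By \eqref{eq:savage}, we conclude that $b\neq0$ and that $V$ is not a constant multiple of $z$.

\subsection{Empty interior}
If $\Delta$ lies on a line, then so do the points $(J'(z),J(z)/z)$ for $z>0$, by \eqref{eq:savage}.
Both coordinates are strictly increasing.
Hence $J'(z)=(1+\gamma)J(z)/z+C$ for some constants $\gamma>-1$ and $C$, and $J$ is $C^1$ on $(0,\infty)$.
The value $\gamma=0$ was excluded above.
Integration gives $J(z)/z=C'z^\gamma-C/\gamma$.
This function is strictly increasing and bounded below only if $\gamma>0$ and $C'>0$.
Substitution into \eqref{eq:savage} proves (i).

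\subsection{Nonempty interior}
We first show that every linear functional $\tilde\ell$ that is positive on $D$ is a multiple of $\ell$.
The construction above assigns to $\tilde\ell$ constants $\tilde a,\tilde b,\tilde c$ and a function $\tilde J$.
Since $\tilde J'=(\tilde a/a)J'$ and $\tilde J(0)=J(0)=0$, we have $\tilde J=(\tilde a/a)J$.
By \eqref{eq:savage}, $(\tilde b-\tilde ab/a)V(z)$ is a constant multiple of $z$.
This forces $\tilde b=\tilde ab/a$, as required.

Consequently, the convex cone $K=\{\lambda h\mid\lambda>0,\ h\in D\}$ is the whole half-plane $\{\ell>0\}$.
To see this, suppose that $\ell(h)>0$ and $h\notin K$.
Separation gives a nonzero linear functional $\ell_1$ with $\ell_1\geq0$ on $K$ and $\ell_1(h)\leq0$.
The functional $\ell+\ell_1$ is positive on $D$, so $\ell_1$ is a multiple of $\ell$.
The multiple is positive because $\ell_1\geq0$ on $K$, which contradicts $\ell_1(h)\leq0$.

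Now let $P,Q\in\Delta^\circ$ with $\ell(P)<\ell(Q)$.
Write $Q-P=\lambda h$, where $\lambda>0$ and $h=A(g_1,f_1)-A(g_1,g_1)$ with $g_1\neq f_1$.
Put $\varepsilon=\lambda/N$ for a large integer $N$.
The segment from $P$ to $Q$ is a compact subset of $\Delta^\circ$.
Hence, once $N$ is large enough, each of its points can be written as
\begin{align*}
R=(1-\varepsilon)A(g_0,g_0)+\varepsilon A(g_1,g_1)
\end{align*}
for some density $g_0$.
Joining $(g_0,g_0)$ and $(g_1,f_1)$ gives $g\neq f$ with $A(g,g)=R$ and $A(g,f)=R+\varepsilon h$.
Thus $T(R)<T(R+\varepsilon h)$.
Taking $N$ such steps from $P$ gives $T(P)<T(Q)$, which proves (ii).
\qed

\end{document}
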